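# A Sharp Limit on Overfitting Reduction in Low-Dimensional Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regression overfits near the boundary of its domain, and a common remedy is a hard bound on the subgradients. We determine how much accuracy this remedy can buy on the cube $[0,1]^d$ with $d\le3$, under Gaussian errors and a random design with a continuous positive density. For every continuously differentiable convex regression function, a bound that contains the true gradients with a fixed margin reduces the mean squared error by an asymptotic factor of at most $(d+1)(d+2)/2$. This holds simultaneously for all such bounds, both in sample and, when predictions are clipped at a fixed level, out of sample. The constant is optimal: if the regression function is affine, every fixed compact bound with a margin attains it. If the function has a Lipschitz gradient and is strongly convex on some ball, the factor is one.

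*Keywords:* Convex regression, Overfitting, Lipschitz regularization, Weight restriction, Lower bound

## 1 Introduction

Convex regression (CR) fits a convex function to data by least squares (Hildreth 1954; Kuosmanen 2008). It is consistent inside the domain (Seijo and Sen 2011; Lim and Glynn 2012), but not at an endpoint of an interval (Ghosal and Sen 2017) or at a vertex of a cube (Liao et al. 2024).

To correct this, Mazumder et al. (2019) bound the norm of the subgradients. Liao et al. (2024) confine them to a ball, in augmented Lipschitz convex regression (ALCR), or to a box, in weight-restricted convex regression (WRCR). They prove that both fitted functions are uniformly consistent, and they report large gains over CR. Some gain is expected because CR can extrapolate to extreme values (Balázs et al. 2015), but clipping the predictions already prevents that. We ask how much a subgradient bound can improve the fit itself.

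Known risk bounds do not settle this question. Wang (2026) shows that, on a polytope, least squares with bounded slopes and least squares with bounded values have worst-case risks of the same order. This leaves their ratio at a given function open. At affine functions, the known upper bounds include $\log n/n$ for $d=1$ (Bellec 2018), $(\log n)^d/n$ for a grid on the cube (Kur et al. 2024), and $(\log n)^{d(d+4)/4}/n$ for the value-bounded estimator under random design with $d\le3$ (Han and Wellner 2016). Cheng and Zhang (2026) treat the value-bounded estimator at strongly convex functions for $d\ge5$. We know of no earlier result that bounds the ratio of the two errors at every function or identifies its extreme value.

For the cube with $d\le3$, Gaussian errors and a continuous positive design density, we make two contributions.

*A limit on overfitting reduction*: For every continuously differentiable convex function, a bound that is valid with a fixed margin divides the error of CR by at most $3$, $6$ or $10$ asymptotically, for $d=1$, $2$ or $3$ respectively. The error is measured in sample, or out of sample after clipping.

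*The extreme cases*: Affine functions attain these factors exactly. Smooth functions with some strong convexity gain nothing to first order.

Section 2 defines the estimators and their errors. Section 3 states the general limit, and Section 4 treats the extreme cases. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Convex regression

We observe $y_i=f_0(x_i)+\varepsilon_i$ with $x_i\in\Omega$, for $i=1,\dots,n$. Let $K\subset\mathbb R^d$ be a compact convex set or a polyhedron. The program
$$\min\ \frac1n\sum_{i=1}^n(y_i-f_i)^2\quad\text{s.t.}\quad f_j\ge f_i+\beta_i^T(x_j-x_i),\quad \beta_i\in K,\quad i,j=1,\dots,n\tag{1}$$
has a solution, because its feasible vectors $(f_i)$ form a closed convex set. For any solution, put $\hat f_K(x)=\max_i\{\hat f_i+\hat\beta_i^T(x-x_i)\}$. The choice $K=\mathbb R^d$ gives CR, a ball gives ALCR, and a box gives WRCR.

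### 2.2 Measuring overfitting reduction

Fix $B>\max|f_0|$, and let $\bar f_K$ be $\hat f_K$ clipped to $[-B,B]$. We consider
$$\mathrm{MSE}_{\rm in}(K)=\frac1n\sum_{i=1}^n(\hat f_K-f_0)^2(x_i),\qquad \mathrm{MSE}_{\rm out}(K)=\int_\Omega(\bar f_K-f_0)^2\kappa,$$
where $\kappa$ is the design density. A statement about $\mathrm{MSE}$ applies to each of the two.

### 2.3 Notations

We write $x(k)$ for the $k$th entry of $x$, and $|x|_1$, $|x|_\infty$ for its usual norms. The volume of a set $A$ is $|A|$, and $u_\pm=\max(\pm u,0)$. Constants $c,C>0$ do not depend on $n$, and $a\asymp b$ means $ca\le b\le Ca$. Finally,
$$m_d=\frac{(d+1)(d+2)}2 .$$

## 3 The limit of overfitting reduction

Our results use three assumptions.

**A1.** $\Omega=[0,1]^d$ with $d\le3$, and the $x_i$ are i.i.d. with a density $\kappa$ that is continuous and strictly positive on $\Omega$.

**A2.** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the design.

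**A3.** $f_0$ is convex and continuously differentiable on the closed cube $\Omega$.

Fix a margin $r>0$ and put $K_r=\operatorname{conv}\nabla f_0(\Omega)+[-r,r]^d$. Let $\mathcal K$ consist of all compact convex sets and all polyhedra that contain $K_r$. It includes $\mathbb R^d$. Any ball or box with $\nabla f_0(\Omega)$ in its interior belongs to $\mathcal K$ for some $r$.

**Theorem 1.** *Assume **A1**–**A3**. There is a deterministic sequence $N=N_n\ge c(\log n)^d$ such that, for every $\epsilon>0$, the following hold with probability tending to one, simultaneously for all $K,K'\in\mathcal K$ and all solutions of (1).*

*(i) $cN/n\le\mathrm{MSE}(K)\le CN/n$ and $|\mathrm{MSE}_{\rm out}(K)/\mathrm{MSE}_{\rm in}(K)-1|\le\epsilon$.*

*(ii) $\mathrm{MSE}(K')\ge \mathrm{MSE}(K)/(m_d+\epsilon)$.*

With $K=\mathbb R^d$, part (ii) says that ALCR and WRCR asymptotically keep at least the fraction $1/m_d$ of the error of CR.

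The proof examines the steep affine pieces that a bound forbids. We stretch them away from the boundary and scale them down, so that they satisfy the bound and nearly keep their $L^2$ inner products. The pieces that are steep in $j$ coordinates fit into $j+1$ copies of the bounded class. One more copy accounts for the pieces that are not steep, and $\sum_{j=0}^d(j+1)=m_d$.

**Remark 1.** The bound may depend on the data and grow with $n$, provided it keeps the margin. The margin cannot be dropped: for affine $f_0$ and $K=\{\nabla f_0\}$, the error has order $1/n$. The theorem does not cover tuning rules that let the margin vanish.

**Remark 2.** Theorems 3(ii) and 4(ii) of Liao et al. (2024) state that the subgradients of ALCR and WRCR are uniformly consistent. We do not use this, and it fails when the bound has a margin. If it held, one could eventually add to the fit a small hinge function that is positive only at the design point $x_i$ with the smallest first coordinate. Optimality would force $\hat f_K(x_i)\ge y_i$. Since $\mathbb P(\varepsilon_i>\sigma)$ is a positive constant, this contradicts uniform consistency of $\hat f_K$.

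## 4 The extreme cases

**Theorem 2.** *Assume **A1** and **A2**. Let $f_0$ be affine, and let $K\in\mathcal K$ be fixed and bounded. Then, for any choice of solutions,*
$$\frac{\mathrm{MSE}(\mathbb R^d)}{\mathrm{MSE}(K)}\to\frac{(d+1)(d+2)}2$$
*in probability, and Theorem 1(i) holds with $N=(\log n)^d$.*

Thus the constant in Theorem 1 is optimal, and the size and shape of the bound do not affect the limit.

The case $d=1$ has a simple heuristic explanation. On $[t,2t]$, noise is fitted with amplitude $(nt)^{-1/2}$ and slope $n^{-1/2}t^{-3/2}$, at a cost of order $1/n$. CR pays this at every dyadic scale from $1/n$ to $1$. A bound removes only the scales below $n^{-1/3}$.

**Theorem 3.** *Assume **A1**–**A3**. Suppose that $\nabla f_0$ is Lipschitz and that $f_0$ is strongly convex on some open ball in $\Omega$. Then Theorem 1 holds with $N=n^{d/(d+4)}$ and with $m_d$ replaced by $1$.*

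## 5 Conclusions

Under **A1**–**A3**, a subgradient bound with a fixed margin never changes the rate of the in-sample error or of the clipped prediction error. The largest factor it can gain is exactly $(d+1)(d+2)/2$. Larger asymptotic gains require unclipped predictions or a bound without a fixed margin.

The results are asymptotic, and we give no rate for the convergence of the ratios. The proof uses an entropy integral that converges only for $d\le3$. Higher dimensions, non-Gaussian errors and nondifferentiable $f_0$ are not treated here.

## Appendix

### A Proofs

By rescaling, take $\sigma=1$. Throughout, $n$ is large. Put
$$\langle u,v\rangle=n\int_\Omega uv\kappa,\qquad\langle u,v\rangle_n=\sum_iu(x_i)v(x_i),\qquad Z(u)=\sum_i\varepsilon_iu(x_i),$$
with norms $\|\cdot\|$ and $\|\cdot\|_n$. As in Chatterjee (2014), we study least squares through $\Phi(u)=2Z(u)-\|u\|_n^2$.

Let $\mathcal U_K$ be the set of $u:\Omega\to\mathbb R$ such that $f_0+u$ is convex and has a subgradient in $K$ at every interior point. Write $\mathcal U=\mathcal U_{\mathbb R^d}$. The set $\mathcal U_K$ is convex, and it contains $f-f_0$ whenever $f$ is a finite-valued supremum of affine functions with slopes in $K$. The function $\hat u_K=\hat f_K-f_0$ maximizes $\Phi$ on $\mathcal U_K$. Hence, for $w\in\mathcal U_K$,
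$$Z(w-\hat u_K)\le\langle\hat u_K,w-\hat u_K\rangle_n,\qquad \Phi(w)\le\Phi(\hat u_K)-\|w-\hat u_K\|_n^2.\tag{A.1}$$

Let $\rho_k(x)=\min\{x(k),1-x(k)\}$, $\pi=\prod_k\rho_k$ and $\Omega_n=\{n\pi\ge\sqrt{\log n}\}$. Under Lebesgue measure, $\pi$ has density proportional to $\log^{d-1}(2^{-d}/t)$ on $(0,2^{-d})$. In particular, $n|\Omega\setminus\Omega_n|=o((\log n)^d)$. For interior $x$, define
$$e(x)=\sup\Big\{(\ell-f_0)(x):\ \ell\text{ affine},\ n\int_\Omega(\ell-f_0)_+^2\le1\Big\}.$$

The theorems rest on six lemmas, which we state first and prove in Sections A.1–A.6. The first adapts the cap covering of Bárány and Larman (1988) to functions. Ellipsoids are dilated about their centers.

**Lemma 1.** *There are ellipsoids $E_1,\dots,E_N$ covering $\Omega_n$, numbers $e_\alpha>0$, functions $\varphi_\alpha=\ell_\alpha-f_0$ with $\ell_\alpha$ affine, and a constant $c_0>0$, with the following properties.*

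*(i) The sets $4E_\alpha$ lie in $\Omega$ and have bounded overlap, and $n|E_\alpha|e_\alpha^2\asymp1$. On $4E_\alpha$ we have $e\asymp e_\alpha$, $\varphi_\alpha\ge c_0e$ and $n\pi\ge c\sqrt{\log n}$. Throughout the interior of $\Omega$, $\varphi_\alpha\le\min(e,Ce_\alpha)$.*

*(ii) There is a set $I$ of at least $cN$ indices such that $\varphi_{\alpha'}\le c_0e/2$ on $E_\alpha$ for distinct $\alpha,\alpha'\in I$.*

*(iii) $c(n\pi)^{-1/2}\le e\le C(n\pi)^{-1/5}$ wherever $n\pi\ge1$. With $E=\bigcup E_\alpha$, we have $N\asymp n\int_Ee^2$ and $c(\log n)^d\le N=o(n)$.*

This defines $N$. All $O(\cdot)$ and $o(\cdot)$ terms below are deterministic and uniform over the functions and outcomes considered. Call $u\in\mathcal U$ *moderate* if $\|u\|_n^2=O(N)$, and *regular* if $\sup|u|=O(1)$ and $\|u\|^2=O(N)$. Write $u\approx v$ if $\|u-v\|^2=o(N)$, and put
$$D(u,v)=n\int_E\min(|u-v|,e)^2 .$$

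**Lemma 2.** *There are design events $\mathcal A_n$ with $\mathbb P(\mathcal A_n)\to1$, and events $\mathcal B_n\subset\mathcal A_n$ whose conditional probability given the design tends to one uniformly on $\mathcal A_n$, such that the following hold.*

*(i) On $\mathcal A_n$, if each of $u,v$ is moderate or regular, then $\langle u1_{\Omega_n},v\rangle_n=\langle u1_{\Omega_n},v\rangle+o(N)$. If both are regular, then $\langle u,v\rangle_n=\langle u,v\rangle+o(N)$. In particular, regular functions are moderate.*

*(ii) On $\mathcal B_n$, $|Z(u)|\le C\sqrt N(\sqrt N+\|u\|_n)$ for all $u\in\mathcal U$. If $u,v$ are moderate and $D(u,v)=o(N)$, then $Z(u-v)=o(N)$.*

*(iii) On $\mathcal B_n$, $\sup_{\mathcal U}\Phi\ge cN$.*

For a deterministic family $\mathcal S$ of regular functions, let $G(\mathcal S)$ be the expectation of $\sup_{\mathcal S}\Phi$ given the design.

**Lemma 3.** *Fix a design in $\mathcal A_n$, and let $\mathcal S,\mathcal T$ be such families.*

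*(i) $|\sup_{\mathcal S}\Phi-G(\mathcal S)|\le N^{3/4}$, except with conditional probability at most $2\exp(-c\sqrt N)$.*

*(ii) Fix $k$ and $l$. Suppose that a map $g:\mathcal S^k\to\mathcal T^l$ satisfies $\sum_{a\le k}\langle s_a,s'_a\rangle=\sum_{a\le l}\langle g_a(s),g_a(s')\rangle+o(N)$ for all $s,s'\in\mathcal S^k$. Then $kG(\mathcal S)\le lG(\mathcal T)+o(N)$.*

For affine $\ell$, let $z$ maximize $\ell-f_0$ on $\Omega$. Call $h=(\ell-f_0)(z)$ the *height* of $\ell$, and $\nu=\nabla\ell-\nabla f_0(z)$ its *excess*. If $\nu(k)<0$ then $z(k)=0$, and if $\nu(k)>0$ then $z(k)=1$. With $\Delta(x,z)=f_0(x)-f_0(z)-\nabla f_0(z)^T(x-z)\ge0$, we have
$$(\ell-f_0)(x)=h-\sum_k|\nu(k)|\,|x(k)-z(k)|-\Delta(x,z).\tag{A.2}$$
Let $\omega(t)=\sup\{|\nabla f_0(x)-\nabla f_0(z)|_\infty:\Delta(x,z)\le t\}$.

**Lemma 4.** *(i) $\omega(t)\to0$ as $t\to0$. The excess is a well-defined continuous function of $\ell$. If $(\ell-f_0)(x)\ge h-t$, then $|\nabla(\ell-f_0)(x)-\nu|_\infty\le\omega(t)$.*

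*(ii) If $u\in\mathcal U$ and $|u|\le\delta$, then $\int u_-^2|\nabla u|_\infty\le C(\omega(2\delta)+8\delta)\int u_-^2$.*

**Lemma 5.** *(i) Let $v$ and $w\ge0$ be Lipschitz. Suppose that $|v|\le a$ and $|\partial_kv|\le a$, and that on $\{w>0\}$ the derivative $\partial_kw$ has a constant sign and modulus at least $\Lambda a$, where $\Lambda\ge1$. Then*
$$\|v1_{\{w>0\}}\|^2\le C\Lambda^{-2/3}(\|v\|^2+\|w\|^2),\qquad|\langle v,w\rangle|\le C\Lambda^{-1/3}(\|v\|^2+\|w\|^2).$$

*(ii) Consider a collection of sequences $(u_q)$ of nonnegative functions with $\sum_q\|u_q\|^2<\infty$. Suppose that any two of them, equal or not, satisfy $\langle u_q,v_{q'}\rangle\le c_{qq'}(\|u_q\|^2+\|v_{q'}\|^2)$ for $q\ne q'$, where $c_{qq'}=c_{q'q}$ and $\sup_q\sum_{q'}c_{qq'}=o(1)$. Then $\sum_q\|u_q\|^2=(1+o(1))\|\sup_qu_q\|^2$. If these quantities are $O(N)$, then*
$$\sup_qu_q\approx\sum_qu_q,\qquad\Big\langle\sum_qu_q,\sum_qv_q\Big\rangle=\sum_q\langle u_q,v_q\rangle+o(N).$$

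**Lemma 6.** *There is a sequence $\delta=\delta_n\to0$, with $\delta\ge1/\log n$, such that the following holds on $\mathcal B_n$. For every $K\in\mathcal K$, the fit $\hat u_K$ is moderate, and there is a regular $u\in\mathcal U_K$ with $|u|\le\delta$ and $n\,\mathrm{MSE}(K)=\|u\|^2+o(N)$. Moreover,*
$$\Phi(w)\le\Phi(u)-\|w-u\|^2+o(N)\quad\text{for all regular }w\in\mathcal U_K.\tag{A.3}$$

We use Bernstein's inequality, Gaussian concentration, Dudley's bound and Sudakov's minoration in their standard forms (Boucheron et al. 2013).

#### A.1 Proof of Lemma 1

By compactness, $e(x)$ is attained by some $\varphi_x=\ell_x-f_0$. Tilting $\ell_x$ about $x$ cannot reduce $\int(\varphi_x)_+^2$, so $\int(\varphi_x)_+(z)(z-x)\,dz=0$. Thus $(x,0)$ is the centroid of the convex body $\{(z,t):z\in\Omega,\ |t|\le\varphi_x(z)\}$.

Put $S_x=\{\varphi_x\ge0\}$. Minkowski's centroid inequality gives $x-S_x\subset(d+1)(S_x-x)$. By concavity, $\varphi_x\le(d+2)e(x)$. By John's theorem, there is an ellipsoid $Q_x$ centered at $0$ with $x+Q_x\subset S_x\subset x+CQ_x$. On $x+tQ_x$ with $t\le1$ we have $\varphi_x\ge(1-t)e(x)$, so $n|Q_x|e(x)^2\asymp1$. Two further facts follow because $\varphi_x-\varphi_z$ is affine.

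(a) *If $z\in x+Q_x/2$, then $\varphi_x(z)\ge c_0e(z)$.* On half of $z+Q_x/2\subset S_x$, the function $\varphi_z-\varphi_x$ is at least its value at $z$. There $\varphi_z\ge e(z)-(d+2)e(x)$. The integral constraint on $\varphi_z$ gives $e(z)\le Ce(x)\le2C\varphi_x(z)$.

(b) *If $\varphi_x(z)\ge ae(z)$ for a fixed $a\in(0,1]$, then $e(x)\asymp e(z)$, $Q_z\subset CQ_x$ and $Q_x\subset CQ_z$.* On half of $z+aQ_z/2$, the function $\varphi_x-\varphi_z$ is at least its value at $z$, so $\varphi_x>0$ there. Hence $|Q_z|\le C|Q_x|$ and $e(x)\le Ce(z)$. Also $ae(z)\le(d+2)e(x)$. Now $\varphi_x-\varphi_z$ is at most $Ce(z)$ on $z+Q_z$ and at least $-e(z)$ at $z$, so it varies by at most $Cte(z)$ on $z+tQ_z$. Therefore $z+cQ_z\subset S_x$, which gives $Q_z\subset CQ_x$. The volumes are comparable, so the reverse inclusion follows.

For a small constant $t$, choose a maximal set of points $z_\alpha\in\Omega_n$ such that the sets $z_\alpha+tQ_{z_\alpha}$ are disjoint. It is finite by the upper bound on $e$ below. Put $E_\alpha=z_\alpha+Q_{z_\alpha}/8$, $e_\alpha=e(z_\alpha)$ and $\varphi_\alpha=\varphi_{z_\alpha}$. For $z\in\Omega_n$, the set $z+tQ_z$ meets some $z_\alpha+tQ_{z_\alpha}$. Applying (a) and (b) at a common point gives $z\in z_\alpha+CtQ_{z_\alpha}\subset E_\alpha$. Since $z_\alpha+Q_{z_\alpha}\subset\Omega$, we have $\rho_k\ge\rho_k(z_\alpha)/2$ on $4E_\alpha$.

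Join $\alpha$ and $\alpha'$ if $\varphi_{\alpha'}\ge c_0e/2$ somewhere on $4E_\alpha$, or conversely. By (a) and (b), their ellipsoids are then comparable and $z_{\alpha'}\in z_\alpha+CQ_{z_\alpha}$. A volume count shows that this graph has bounded degree. This gives the bounded overlap and completes (i). A maximal independent set gives (ii).

For the lower bound in (iii), suppose by symmetry that all $x(k)\le1/2$. To the tangent plane of $f_0$ at $x$, add the function $z\mapsto h\{2-d^{-1}\sum_kz(k)/x(k)\}$. The resulting $\ell$ has $(\ell-f_0)(x)=h$ and $\int(\ell-f_0)_+^2\le Ch^2\pi(x)$.

For the upper bound, note that $f_0$ is Lipschitz. So $\varphi_x\ge e(x)/2$ on half of the box centered at $x$ with half-widths $\min\{\rho_k(x),ce(x)\}$. Hence $n\pi e^2\min(1,e)^d\le C$. The claims about $N$ follow by integration. ∎

#### A.2 Proof of Lemma 2

Partition $\Omega_n$ into sets $R_\alpha\subset E_\alpha$, and identify each $E_\alpha$ affinely with the unit ball. For $u\in\mathcal U$, put $a_\alpha(u)=1+\sup_{2E_\alpha}|u|/e_\alpha$.

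Let $\mathcal H$ be the class of differences of two convex functions on the unit ball whose values and Lipschitz constants are bounded by a large constant. The functions $u-\varphi_\alpha$ and $-\varphi_\alpha$ are convex. Therefore, for $u,v\in\mathcal U$,
$$\frac{u}{a_\alpha(u)e_\alpha}\in\mathcal H,\qquad g_\alpha:=\frac{u-v}{(a_\alpha(u)+a_\alpha(v))e_\alpha}\in\mathcal H .$$
By Bronshtein (1976), $\mathcal H$ has a sup-norm $t$-net of cardinality at most $\exp(Ct^{-d/2})$.

Fix finitely many small balls in $4E_\alpha$ such that any choice of one point from each is $1/10$-dense in $4E_\alpha$. The convex hull of such points contains $3E_\alpha$. So a convex function bounded in modulus by $M$ at these points is at most $M$ on $3E_\alpha$. Convexity at the point near the center then bounds it below by $-7M$ on $2E_\alpha$.

Fix $t>0$. By Bernstein's inequality and a finite net of $\mathcal H$, the following hold except with probability $C_t\exp(-c_te_\alpha^{-2})$:

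- each small ball contains at least $ce_\alpha^{-2}$ design points;
- $E_\alpha$ contains at most $Ce_\alpha^{-2}$ design points;
- $|\langle g1_{R_\alpha},g'\rangle_n-\langle g1_{R_\alpha},g'\rangle|\le te_\alpha^{-2}$ for all $g,g'\in\mathcal H$.

By Lemma 1, the failure probabilities sum to at most
$$C_t(\log n)^{d-1}\int_{c\sqrt{\log n}}^\infty \exp(-c_ts^{2/5})\,ds\to0 .$$
Let $\mathcal A_n$ require these properties for all $\alpha$, with $t\to0$ slowly. Require also that only $o(N)$ design points lie outside $\Omega_n$, as Markov's inequality permits.

In each small ball, choose a point where $|u|$ is at most its empirical, or its Lebesgue, root mean square. The bound above, applied to $u-\varphi_\alpha$, and the bounded overlap give
$$\sum_\alpha a_\alpha(u)^2\le CN+C\min(\|u\|_n^2,\|u\|^2).\tag{A.4}$$
Summing the third property over $\alpha$ now proves (i). For regular functions, the complement of $\Omega_n$ contributes $o(N)$ to both inner products.

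For (ii), let $Y_\alpha(t)=\sup\{e_\alpha|Z(g1_{R_\alpha})|:g\in\mathcal H,\ \sup|g|\le t\}$ for $t\le C$, and let $Y_\alpha$ be the supremum over all of $\mathcal H$. Given the design, these variables are independent across $\alpha$. As $d\le3$, Dudley's bound and Gaussian concentration show that $Y_\alpha(t)$ has $L^8$ norm at most $Ct^{1-d/4}$. By Chebyshev's and Markov's inequalities and a diagonal argument, we can require on $\mathcal B_n$ that
$$\sum_\alpha Y_\alpha^4\le CN,\qquad\sum_\alpha Y_\alpha(t)^2\le Ct^{1/2}N,\qquad\sum_{x_i\notin\Omega_n}\varepsilon_i^2=o(N),$$
for $t=1,1/2,\dots,1/k_n$ with $k_n\to\infty$. The first claim of (ii) follows from (A.4) and the Cauchy–Schwarz inequality.

If $\sup|g_\alpha|>t$, the Lipschitz property shows that $E_\alpha$ contributes at least $ct^{d+2}$ to $D(u,v)$. For fixed $t$ there are thus only $o(N)$ such indices, and their $Y_\alpha^2$ sum to $o(N)$. Hence $|Z(u-v)|\le Ct^{1/4}N+o(N)$. Letting $t\to0$ proves the second claim.

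For (iii), take $A\subset I$ and put $w_A=\max(0,\max_{\alpha\in A}\varphi_\alpha)$. By Lemma 1, these functions are regular and $\|w_A-w_{A'}\|^2\ge c\,\#(A\triangle A')$. The Varshamov–Gilbert bound and (i) give $\exp(cN)$ of them at mutual empirical distance at least $c\sqrt N$. By Sudakov's minoration and concentration, we can require $\max_AZ(w_A)\ge cN$ on $\mathcal B_n$. A small constant multiple of the maximizer proves (iii). ∎

#### A.3 Proof of Lemma 3

The supremum is an $O(\sqrt N)$-Lipschitz function of the errors, which gives (i).

By Lemma 2(ii) and concentration, the conditional mean of $\sup_{\mathcal S}Z$ is $O(N)$. By Sudakov's minoration, $\mathcal S$ has an empirical $\eta\sqrt N$-net of log-cardinality at most $CN/\eta^2$. By Lemma 2 and part (i), passing to this net lowers $G(\mathcal S)$ by at most $\varrho(\eta)N+o(N)$, where $\varrho(\eta)\to0$ as $\eta\to0$.

Let $\Phi_1,\Phi_2,\dots$ be copies of $\Phi$ with independent errors and the same design. On $k$-tuples from the net, consider
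$$X_s=\sum_{a\le k}\Phi_a(s_a),\qquad X'_s=\sum_{a\le l}\Phi_a(g_a(s)).$$
By the hypothesis and Lemma 2(i), their means and the variances of their increments agree up to $o(N)$.

We use the following theorem (Chatterjee 2005; Adler and Taylor 2007, Theorem 2.2.5). If two Gaussian vectors in $\mathbb R^M$ have equal means, and their increment variances differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log M}$. After shifting the means by $o(N)$, it gives $\mathbb E\max X\le\mathbb E\max X'+o(N)\le lG(\mathcal T)+o(N)$ for fixed $\eta$. Let $\eta\to0$. ∎

#### A.4 Proof of Lemma 4

Suppose that $\Delta(x,z)=0$. Put $g=\Delta(\cdot,z)$ and $w=(1-\lambda)z+\lambda x$ with $0<\lambda<1$. For $y\in\Omega$, convexity gives
$$0\le g(w+t(1-\lambda)(y-z))\le(1-\lambda)g(z+t(y-z))=o(t).$$
So $\nabla g(w)=0$, and letting $\lambda\to1$ gives $\nabla f_0(x)=\nabla f_0(z)$. Compactness yields $\omega(t)\to0$. The rest of (i) follows from (A.2) and compactness.

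For (ii), put $\bar\omega=\omega(2\delta)+8\delta$. A tangent plane of $f_0+u$ at $x$ has height at most $\delta$, so (i) applies with $t=2\delta$. If $x(k)\le3/4$, then (A.2) gives $\nu(k)\le8\delta$. Thus $\partial_ku\le\bar\omega$ and $|\partial_ku|\le2\bar\omega-\partial_ku$ there. On almost every line in direction $k$, and for $s\in[1/2,3/4]$, integrating $(u_-^3)'=-3u_-^2u'$ gives
$$3\int_0^{1/2}u_-^2|u'|\le\delta\,u_-(s)^2+6\bar\omega\int_0^1u_-^2 .$$
Average over $s$, treat the other half of the line symmetrically, integrate over the lines and sum over $k$. ∎

#### A.5 Proof of Lemma 5

On almost every line in direction $k$, the set $\{w>0\}$ is an interval of some length $t$, and $\int w^2\ge\Lambda^2a^2t^3/3$. Put $R=\Lambda^{2/3}$. If $Rt\le1$, compare $v$ with its values on an enclosing interval of length $Rt$. This gives
$$\int_{\{w>0\}}v^2\le\frac2R\int_0^1v^2+2R^2a^2t^3 .$$
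If $Rt>1$, the same inequality follows from $|v|\le a$. Integrating over the lines proves the first bound in (i). The Cauchy–Schwarz inequality gives the second.

For (ii), put $s=\sup_qu_q$. Both $\sum u_q^2-s^2$ and $(\sum u_q-s)^2$ lie between $0$ and $\sum_{q\ne q'}u_qu_{q'}$ almost everywhere. Integrate, and bound all cross terms by the hypothesis. ∎

#### A.6 Proof of Lemma 6

Write $\hat u=\hat u_K$. By (A.1) with $w=0$ and Lemma 2(ii), $\hat u$ is moderate. Hence $\int_{\Omega_n}\hat u^2=O(N/n)=o(1)$. For convex functions, local $L^2$ convergence implies locally uniform convergence. So there is a deterministic $\eta\to0$ with $|\hat u|\le\eta$ on $[\eta,1-\eta]^d$.

Since $f_0$ is Lipschitz, convexity along rays from the center gives $\hat u\ge-C\eta$ on $\Omega$. Moving the point $z$ in (A.2) into the inner cube shows that every affine minorant of $\hat f_K$ satisfies
$$h\le C\eta(1+|\nu|_\infty).\tag{A.5}$$

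Let $\delta=\max\{\sqrt\eta,(\log n)^{-1/50}\}$. Define $u$ as the supremum of $\ell-f_0$ over the affine minorants $\ell$ of $\hat f_K$ with slope in $K$ and height at most $\delta$. Tangent planes of $f_0$ lowered by $C\eta$ qualify, so $-C\eta\le u\le\min(\hat u,\delta)$. Let $U$ be the set of interior points where $u\ne\hat u$.

At $x\in U$, a maximizing $\ell$ has height exactly $\delta$. Otherwise a small step toward the active piece of $\hat f_K$ would increase $\ell(x)$. By (A.5) and Lemma 4(i), $|\nabla u|_\infty\ge1$ almost everywhere on $U$. Lemma 4(ii) then gives
$$\|u_-1_U\|^2\le o(1)(\|u_-1_U\|^2+\|\hat u_-\|^2).$$
As $\|\hat u_-\|^2=O(N)$, the left side is $o(N)$. Now $u^2\le\hat u^2+u_-^21_U$. Integrating over $\Omega_n$ and using Lemma 2(i), we find that $u$ is regular and $\|u\|_n^2\le\|\hat u\|_n^2+o(N)$.

Next we bound $|U|$. At $x\in U$, the active piece $\ell$ of $\hat f_K$ has height greater than $\delta$, attained at some $z$. At $x'=(x+z)/2$ we have $\ell-f_0\ge\delta/3$. The box centered at $x'$ with half-widths $\rho_k(x')$ contains $x$. On half of its $c\delta$-dilate, $\hat u\ge\ell-f_0\ge\delta/4$. The maximal operator over axis-parallel boxes is bounded on $L^2$ (Jessen et al. 1935), so
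$$|U|\le C\delta^{-2d}|\{\hat u\ge\delta/4\}|\le C\delta^{-8}N/n .$$
Since $e^2\le C(\log n)^{-1/5}$ on $E$, we get $D(u,\hat u)=o(N)$.

Lemma 2(ii) now gives $\Phi(u)\ge\Phi(\hat u)-o(N)$. By (A.1), $\|u-\hat u\|_n^2=o(N)$. This proves (A.3) and the claim for $\mathrm{MSE}_{\rm in}$. By Lemma 2(i), also $\|(u-\hat u)1_{\Omega_n}\|^2=o(N)$. Clipping does not increase the distance to $f_0+u$, and after clipping the complement of $\Omega_n$ contributes $o(N)$. This proves the claim for $\mathrm{MSE}_{\rm out}$. ∎

#### A.7 Proof of Theorem 1

Work on $\mathcal B_n$. Let $u$ and $v$ be the functions that Lemma 6 gives for $K$ and $K'$.

**Step 1: Sorting affine functions by their excess.** Put
$$\bar\omega=\omega(2\delta)+8\delta,\qquad S=\lfloor(\tfrac14\log(1/\bar\omega))^{1/3}\rfloor,\qquad W=S^2.$$
Then $S\to\infty$ and $S^2\le\log\log n$. Consider the thresholds $T=\sqrt{\bar\omega}\exp(iS)$ for $i=0,\dots,S^2-1$. They lie in $[\bar\omega^{1/2},\bar\omega^{1/4}]$.

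Let $q\in\mathbb Z^d$ have entries that are zero or of modulus at least $10$. An affine function has *type* $q$ if $|\nu(k)|\le T$ whenever $q(k)=0$, while for the other $k$ the entry $\nu(k)$ has the sign of $q(k)$ and
$$(|q(k)|-1)W+S\le\log(|\nu(k)|/T)\le|q(k)|W .$$
A given affine function has no type for at most $CS$ of the $S^2$ thresholds. Let $V_u$ be the set where the tangent plane of $f_0+u$ has no type. By averaging, we can choose $T$ such that $u1_{V_u}\approx0$ and $v1_{V_v}\approx0$.

Let $u_q^*$ be the supremum of $\ell-f_0$ over the affine minorants of $f_0+u$ that have type $q$ and slope in $K$. The supremum is attained, unless the set is empty, in which case we omit $q$. Put
$$u_0=u_0^*,\qquad u_q=(u_q^*)_+\ \ (q\ne0),\qquad s_u=\sup_{q\ne0}u_q ,$$
with $s_u=0$ if no such $q$ remains. Define the same objects for $v$ and $K'$.

Slopes of type $0$ lie in $K_r$, so $u_0\in\mathcal U_{K_r}$. Lowered tangent planes of $f_0$ show that $-\delta\le u_0\le u$. By Lemma 4(i), almost everywhere on $\{u_q^*\ge-\delta\}$ the gradient of $u_q^*$ is within $\bar\omega$ of an excess of type $q$. In particular, $|\nabla u_0|_\infty\le2T$.

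**Step 2: The steep parts are almost orthogonal.** By (A.2), $u_q$ is supported within distance $(\delta/T)\exp(-(|q(k)|-1)W)$ of a facet for each $k$ with $q(k)\ne0$. So $\sum\|u_q\|^2<\infty$, and two types with opposite signs in some coordinate have disjoint supports. For any other distinct nonzero $q,q'$, Lemma 5(i) applies with $\Lambda\ge\frac14\exp(S|q-q'|_\infty)$. Since $0\le s_u\le u_+$, the function $s_u$ is regular, and Lemma 5(ii) gives
$$\sum_{q\neq0}\|u_q\|^2=O(N),\qquad\langle s_u,s_v\rangle=\sum_{q\ne0}\langle u_q,v_q\rangle+o(N).\tag{A.6}$$
This holds for every threshold, and for any regular $u\in\mathcal U_K$ and $v\in\mathcal U_{K'}$ bounded by $\delta$.

**Step 3: The two fits differ only in their steep parts.** At an interior point with $u_0\ne u$, a maximizing function of type $0$ has $|\nu|_\infty=T$. Otherwise we could move it toward a supporting plane of $f_0+u$. Thus $|\nabla u_0|_\infty\ge T/2$ almost everywhere on $\{u_0\ne u\}$. Put $b=(u_0)_-1_{\{u_0\ne u\}}$. Lemma 4(ii) gives $\|b\|^2\le C(\bar\omega/T)\|u_0\|^2$. As $u_0^2\le u^2+b^2$, the function $u_0$ is regular and $b\approx0$. The same holds for $v$.

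For $q\ne0$, apply Lemma 5(i) to $v_0$ and $w_q=(u_q^*-\min(v_0,0))_+$. We may take $a=2T$ and $\Lambda\ge c\exp(S|q|_\infty)$, and we have $w_q\le u_q+|v_0|$. Summing over $q$ shows that $v_01_V\approx0$, where $V=\bigcup_q\{w_q>0\}\supset\{s_u>0\}$. Hence $\langle v_0,s_u\rangle=o(N)$.

The function $w=\max(v_0,\sup_{q\ne0}u_q^*)$ belongs to $\mathcal U_K$ and satisfies $|w-v_0-s_u|\le|v_0|1_V$. So it is regular and $w\approx v_0+s_u$. Applying Lemma 2 to the regular functions $w/2$ and $(v_0+s_u)/2$ gives
$$\Phi(w)=\Phi(v_0)+\Phi(s_u)+o(N).$$

The same argument with $u_0$ in place of $v_0$ gives $u_01_{\{s_u>0\}}\approx0$. At almost every point, the tangent plane of $f_0+u$ has no type, or has type $0$ and then $u=u_0$, or has a nonzero type and then $s_u=u_+$. Checking the three cases gives
$$|u-u_0-s_u|\le3|u|1_{V_u}+|u_0|1_{\{s_u>0\}}+b .$$
Therefore $u\approx u_0+s_u$, and
$$\|u\|^2=\|u_0\|^2+\|s_u\|^2+o(N),\qquad\Phi(u)=\Phi(u_0)+\Phi(s_u)+o(N).$$

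Now (A.3) applied to $w$ yields $\Phi(v_0)\le\Phi(u_0)-\|u_0-v_0\|^2+o(N)$. Exchanging $u$ and $v$ and adding gives $u_0\approx v_0$. Next, (A.3) applied to $u_0$ gives $\|s_u\|^2\le\Phi(s_u)+o(N)$. Since $\|v_0\|^2\le\|v\|^2+o(N)$, we conclude that
$$\|u\|^2\le\|v\|^2+\Phi(s_u)+o(N).\tag{A.7}$$

**Step 4: Counting the available slopes.** Fix a nonempty $J\subset\{1,\dots,d\}$ with $j$ elements, and fix signs on $J$. Consider the types with this support and these signs. At most $t^j/j!$ of them have $|q|_1\le t+9j$.

For $\xi\in(0,\infty)^J$, put $\psi(\xi)=(j+2)|\xi|_\infty-|\xi|_1$. When the entries are ordered decreasingly, write $\xi=\sum_ia_i\mathbf 1_i$, where $a_i\ge0$ and $\mathbf 1_i$ has ones in its first $i$ places. Then $\psi(\xi)=\sum_i(j+2-i)a_i$. Summing over the $j!$ orderings gives
$$|\{\psi\le t\}|=t^j/(j+1)!.\tag{A.8}$$
Rounding the entries up increases $\psi$ by at most $j+2$. So there are at least $t^j/j!$ pairs $(p,a)$ with $p\in\{1,2,\dots\}^J$, $a\in\{1,\dots,j+1\}$ and $\psi(p)\le t+j+2$. Taking the types in increasing order of $|q|_1$, we can assign to them distinct pairs with $\psi(p)\le|q|_1-8j+2$.

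We say that $q$ belongs to *copy* $(j,a)$. All supports of size $j$ and all signs share these copies. There are $\sum_{j=1}^d(j+1)=m_d-1$ copies in total.

With $\gamma=1/(12S)$, define
$$\xi=(1-3\gamma)p+\gamma|p|_1\mathbf 1,\qquad\tau=\frac{|q|_1+|\xi|_1}{j+2}.$$
Since $\psi(p)\ge2|p|_1/3$, we have $\psi(\xi)=(1-3\gamma)\psi(p)+2\gamma|p|_1\le\psi(p)$. Consequently
$$\gamma|p|_1\le\xi(k)\le\tau-2\qquad(k\in J).\tag{A.9}$$
Distinct vectors $p$ give vectors $\xi$ at sup-distance at least $1-1/(2S)$.

**Step 5: Flattening one type.** Put $\theta_q=\exp(-\tau W)$ and $\lambda_k=\theta_q\exp((|q(k)|+\xi(k))W)$ for $k\in J$. Then $\theta_q^2\prod_{k\in J}\lambda_k=1$.

For each $\ell$ in the definition of $u_q$, form $\ell'$ by replacing $\nu(k)$ with $\nu'(k)=\nu(k)/\lambda_k$ in (A.2), for $k\in J$. Keep $h$, $z$ and the other entries of $\nu$. Define $\tilde u_q=\theta_q\sup_\ell(\ell'-f_0)_+$. For $k\in J$,
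$$-(\xi(k)+1)W+S\le\log(\theta_q|\nu'(k)|/T)\le-\xi(k)W ,\tag{A.10}$$
and $|\nu'(k)|\ge T$ by (A.9). We claim that
$$\langle\tilde u_q,\tilde v_q\rangle=\langle u_q,v_q\rangle+o(1)(\|u_q\|^2+\|v_q\|^2).\tag{A.11}$$

Write $x=(t,x')$, where $t=(t_k)_{k\in J}$ lists the distances to the facets selected by the signs of $q$. Put
$$U(t,x')=\sup_\ell\Big((\ell-f_0)(0,x')-\sum_{k\in J}|\nu(k)|t_k\Big)_+,\qquad\zeta=\bar\omega/T\to0 .$$
Where $\ell-f_0>0$, its $t_k$-derivative lies between $-(1+\zeta)|\nu(k)|$ and $-(1-\zeta)|\nu(k)|$, by Lemma 4(i). Integrating along the segment from $(0,x')$ to $(t,x')$ gives
$$U((1+\zeta)t,x')\le u_q(t,x')\le U((1-\zeta)t,x').$$
The function $U$ lies between the same bounds. Using $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ and changing variables, we get $\|u_q-U\|^2\le C\zeta\|U\|^2$.

The same argument for $\ell'$ approximates $\tilde u_q$ by $\theta_qU((t_k/\lambda_k)_k,x')$. This rescaling depends only on $q$ and is a linear isometry of $L^2(\kappa(0,x')\,dt\,dx')$. All supports satisfy $t_k\le2\delta/T\to0$, so $\kappa(t,x')=(1+o(1))\kappa(0,x')$ on them. This proves (A.11).

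**Step 6: Assembling the copies.** For each copy $(j,a)$, let $g_{j,a}$ be the sum of $\tilde u_q$ over its types. We first show that these summands are almost orthogonal.

Extend $\xi$ by $\xi(k)=\tau$ for $k\notin J$. For every $k$, both $|\tilde u_q|$ and $|\partial_k\tilde u_q|$ are at most $2T\exp(-\xi(k)W)$. For $k\in J$, (A.10) shows that on $\{\tilde u_q>0\}$ the derivative $\partial_k\tilde u_q$ has a constant sign and modulus at least $\frac12T\exp(-(\xi(k)+1)W+S)$.

Take distinct $q,q'$ in one copy. If $J=J'$ and the signs differ, the supports are disjoint. Otherwise put $M=\max_{k\in J\cup J'}|\xi(k)-\xi'(k)|$.

- If $J=J'$, then $p\ne p'$, so $M\ge1-1/(2S)$.
- If $J\ne J'$, say $\tau\le\tau'$. As $\#J=\#J'$, there is $k\in J\setminus J'$, and (A.9) gives $M\ge\tau'-\tau+2$. In a coordinate where the smaller entry is an extended one, the difference is at most $\tau'-\tau$. So $M$ is attained where the smaller entry is not an extended one.

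In both cases Lemma 5(i) applies with
$$\Lambda=\tfrac14\exp((M-1)W+S)\ge\tfrac14\exp(SM/2).$$
For fixed $J'$ and signs, the vectors $(\xi'(k))_{k\in J'}$ are $1/2$-separated. Hence $\sum_{q'}\Lambda^{-1/3}=o(1)$ uniformly in $q$. By Lemma 5(ii), (A.6) and (A.11), the map $s_u\mapsto(g_{j,a})$ preserves inner products up to $o(N)$, in the sense of Lemma 3(ii).

Next we show that each $g=g_{j,a}$ satisfies
$$Sg\in\mathcal U_{K_r}.\tag{A.12}$$
Since $\tau\ge|q|_1/5$, we have $S\sum\theta_q\to0$. So $f_0+Sg$ is a convex combination of $f_0$ and the convex functions $f_0+\tilde u_q/\theta_q$, the latter with weights $S\theta_q$. By (A.9) and (A.10), it has at every interior point a subgradient whose sup-distance from $\operatorname{conv}\nabla f_0(\Omega)$ is at most
$$ST\sum_q\{\theta_q+\exp(-S|p|_1/12)\}=o(1).$$
This proves (A.12). It follows also that $g$ is regular.

**Step 7: Conclusion.** For each threshold $T$, let $\mathcal S_T$ be the deterministic family of all $s_u$ with $u\in\mathcal U_K$, $K\in\mathcal K$, $|u|\le\delta$ and $\|u\|^2\le CN$, where $C$ comes from Lemma 6. Choose one representation of each member, and let $\mathcal T_T$ consist of the resulting functions $g_{j,a}$. Steps 2 and 4–6 apply to these families. By Lemma 3, with probability tending to one,
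$$\sup_{\mathcal S_T}\Phi\le(m_d-1)\sup_{\mathcal T_T}\Phi+o(N)\qquad\text{for all }S^2\text{ thresholds}.$$

For $g\in\mathcal T_T$, apply (A.1) for $K'$ with $w=Sg$, as (A.12) permits. This gives $Z(g)\le\langle\hat u_{K'},g\rangle_n+O(N/S)$. Hence
$$\Phi(g)\le2\langle\hat u_{K'},g\rangle_n-\|g\|_n^2+o(N)\le\|\hat u_{K'}\|_n^2+o(N)=\|v\|^2+o(N).$$
Together with (A.7), this yields
$$\|u\|^2\le m_d\|v\|^2+o(N).\tag{A.13}$$

For $K=\mathbb R^d$, Lemma 2(iii) and the proof of Lemma 6 give $Z(u)\ge cN$. By Lemma 2(ii), $\|u\|^2/N$ is then bounded away from zero. By (A.13), so is $\|v\|^2/N$, uniformly in $K'$. Both parts of the theorem now follow from Lemma 6 and (A.13). ∎

#### A.8 Proof of Theorem 2

By Theorem 1, it suffices to determine $N$ and to bound the in-sample ratio from below. Subtracting $f_0$ and translating $K$, take $f_0=0$. An affine function is at least its central value on half of any box. With Lemma 1(iii), this gives $e^2\asymp1/(n\pi)$ on $E$, so $N\asymp(\log n)^d$. The fit $\hat u=\hat u_K$ has a bounded Lipschitz constant and tends to zero at the center, so it is regular.

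**Step 1: Reduction to pieces near the vertices.** Write each affine piece of $\hat u$ as $\ell=h-\sum_kb_kt_k$. Here $b_k\ge0$, and the $t_k$ are the distances to the facets through a vertex that maximizes $\ell$. Put $\eta=1/\log n$. Keep the piece if
$$0<h\le\eta\min_kb_k\qquad\text{and}\qquad n\int\ell_+^2\ge\eta^2.\tag{A.14}$$
Let $w$ be the maximum of zero and the kept pieces, so that $0\le w\le\hat u_+$. We show that $D(w,\hat u)=o(N)$.

The region $\max_k\rho_k>\eta^2$ contributes $O((\log n)^{d-1}\log\log n)$. At any other point with $w\ne\hat u$, we have $|w-\hat u|\le|\hat u|$ and one of three cases holds.

- $\hat u<0$. A convex function on $[0,1]$ has negative part at most a constant times its $L^2$ norm. Applying this on lines in the first direction bounds the contribution by $C\eta^2\|\hat u\|^2$.
- $\hat u>0$ and the active piece has $n\int\ell_+^2<\eta^2$. Then $\hat u\le\eta e$, and the contribution is $O(\eta^2N)$.
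- $\hat u>0$ and the active piece has $\eta b_k<h$ for some $k$. Replace $t_k$ by any number in $[0,\eta/2]$ and halve the other $t_i$. At the new point $x'$, we have $\hat u(x')\ge\ell(x')\ge\hat u(x)/2$. Averaging over the new $t_k$ and integrating over $x$ bounds the contribution by $C\eta\|\hat u\|^2$.

By Lemma 2(ii) and (A.1), $\Phi(w)\ge\Phi(\hat u)-o(N)\ge\|\hat u\|_n^2-o(N)$.

**Step 2: Two polytopes.** For a kept piece, $n\int\ell_+^2$ is a constant multiple of $nh^{d+2}/\prod b_k$, and it lies in $[\eta^2,CN]$. With $\xi(k)=\log b_k$, we get
$$\log h=H(\xi)+O(\log\log n),\qquad H(\xi)=\frac{\sum_k\xi(k)-\log n}{d+2}.\tag{A.15}$$
Define
$$P=\{\xi:H(\xi)\le\xi(k)\le0\ \text{for all }k\},\qquad P^*=\{\xi:H(\xi)\le\min(\xi(k),0)\ \text{for all }k\}.$$
By (A.14) and the boundedness of $K$, every kept piece satisfies the inequalities of $P$ up to $O(\log\log n)$.

By (A.8), $|P|=(\log n)^d/(d+1)!$. The map $\xi\mapsto\xi-H(\xi)\mathbf 1$ has Jacobian $2/(d+2)$ and sends $P^*$ onto the simplex $\{z\ge0:|z|_1\le\log n\}$. Therefore
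$$|P^*|=\frac{d+2}{2\,d!}(\log n)^d=m_d|P|.$$

**Step 3: Placing $m_d$ bounded fits in one convex function.** Now put $S=\lfloor(\log n)^{1/4}\rfloor$ and $W=S^2$. For $i=0,\dots,S-1$, grid $i$ consists of the closed cubes of side $W-S$ with lower corners in $W\mathbb Z^d+iS\mathbf 1$. Each $\xi$ is missed by at most $d$ grids. So for some $i$, deleting the pieces missed by grid $i$ changes $w$ into a function $s\approx w$.

Let $\mathcal S_i$ be the deterministic family of all maxima of zero and finitely many pieces that have slope in $K$, satisfy (A.14) and lie in grid $i$, subject to $\|s\|^2\le CN$. Then
$$\|\hat u\|_n^2\le\max_i\sup_{\mathcal S_i}\Phi+o(N).\tag{A.16}$$

Since $W/\log n\le S^{-2}$, at most $|P|W^{-d}(1+O(S^{-2}))$ cubes can occur at each vertex. Take a second grid of cubes of the same side, with spacing $W-S/2$. At least
$$|P^*|(W-S/2)^{-d}(1-O(S^{-2}))$$
of them satisfy all the inequalities of $P^*$ with slack $W$. The finer spacing gains a factor of at least $1+1/(2S)$. So, at each vertex, we can assign distinct target cubes to all pairs consisting of a source cube and a label in $\{1,\dots,m_d\}$.

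Split each $s\in\mathcal S_i$ into components, one for each vertex and cube, by taking the maximum of zero and the corresponding pieces. Translation of $\xi$ by a vector $z$ is realized by
$$g(t)\mapsto\theta g((t_k/\lambda_k)_k),\qquad\theta=\exp\Big(\sum_k\frac{z(k)}{d+2}\Big),\qquad\lambda_k=\theta\exp(-z(k)).$$
This map is an isometry of $L^2([0,\infty)^d)$ and preserves (A.15). Use it to move every component of a tuple $(s_1,\dots,s_{m_d})\in\mathcal S_i^{m_d}$ to its target cube.

A moved piece has $h\le\exp(-W/2)\min(1,\min_kb_k)$. Both the original and the moved components are therefore supported within $o(1)$ of their vertex, where $\kappa$ is asymptotically constant. The sum of all moved components is convex and bounded.

Components at different vertices have disjoint supports. At one vertex, two cubes of either grid whose indices are at sup-distance $M\ge1$ satisfy Lemma 5(i) with $\Lambda\ge\exp(SM/2)$. By Lemma 5(ii), the map from the tuple to the sum preserves inner products up to $o(N)$. Lemma 3 gives, with probability tending to one,
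$$m_d\max_i\sup_{\mathcal S_i}\Phi\le\sup_{\mathcal U}\Phi+o(N).$$
As $\mathcal U$ is now a cone, $\sup_{\mathcal U}\Phi=\|\hat u_{\mathbb R^d}\|_n^2$. With (A.16), we obtain $m_d\|\hat u_K\|_n^2\le\|\hat u_{\mathbb R^d}\|_n^2+o(N)$. Theorem 1 completes the proof. ∎

#### A.9 Proof of Theorem 3

On a ball inside the region of strong convexity, a tangent plane raised by a small $h$ exceeds $f_0$ only within distance $C\sqrt h$. So $e\ge cn^{-2/(d+4)}$ there, and $N\ge cn^{d/(d+4)}$.

As $\nabla f_0$ is Lipschitz, $\varphi_x\ge e(x)/2$ on half of the box centered at $x$ with half-widths $\min\{\rho_k(x),c\sqrt{e(x)}\}$. Hence
$$e^2\le C\sum_{J\subset\{1,\dots,d\}}\Big(n\prod_{k\in J}\rho_k\Big)^{-4/(4+d-\#J)}.$$
In $n\int_Ee^2$, a term with $0<\#J<d$ contributes $O(n^{(d-\#J)/(4+d-\#J)})$, and the term with $\#J=d$ contributes $O((\log n)^d)$. Both are $o(N)$. The remaining term is the constant $Cn^{-4/(d+4)}$. Thus $N\asymp n^{d/(d+4)}$, and $n\int_{E\cap A}e^2=o(N)$ whenever $|A|\to0$.

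In the proof of Theorem 1, $s_u$ vanishes at distance greater than $\delta/T=o(1)$ from the boundary. So $D(s_u,0)=o(N)$, and Lemma 2(ii) gives $\Phi(s_u)\le o(N)$. Then (A.7) becomes $\|u\|^2\le\|v\|^2+o(N)$ for all $K,K'\in\mathcal K$, which proves the theorem. ∎
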